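# Multi-Stage Contract Design: When to Commission Binary-Action Agents under Increasing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who observes each agent's individual outcome can commission a few agents, look at their results, and then decide whom to commission next. We study this problem for the increasing-returns instances of Castiglioni, Marchesi, and Gatti. In these instances, $n$ agents have independent outcomes satisfying first-order stochastic dominance, and the reward is an increasing IR-supermodular function with values in $[0,1]$, accessed through a value oracle. Simultaneous contracts can be worthless even when two stages are highly profitable. We show that, for binary-action agents and constant $T\ge3$, competing with all $T$-stage policies in quasi-polynomial time costs a factor $\log^{\Theta(T)}n$ on payments, at inverse-polynomial accuracy. For all constants $T$ and $\eta>0$, we give a quasi-polynomial-time policy, commissioning one agent at a time, whose utility is at least $(1-\eta)R-O(\log^{5T}(n/\epsilon))P-\epsilon$. Here $R$ and $P$ are the expected reward and payment of any $T$-stage policy. Polynomial time suffices if we allow a factor $O(\log^{4T^2}(n/\epsilon))$ and give up an $\eta$-fraction of the reward obtained when everybody works. The lower bound assumes that NP has no randomized quasi-polynomial algorithms. With three actions per agent, polynomial-time policies need a polynomial factor unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Our main tool is a decision-tree inequality that removes one stage at polylogarithmic loss. It also gives a polynomial-time strategy for approximately evaluating any Boolean function of independent priced inputs, at polylogarithmically more cost than any constant-stage strategy.

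## 1 Introduction

In a hidden-action principal-agent problem, a principal pays agents according to observable outcomes in order to induce costly, unobservable effort. Castiglioni, Marchesi, and Gatti [6] introduced a multi-agent model in which each agent produces an *individual* outcome and the reward depends jointly on all the outcomes. They proved that, under increasing returns and a stochastic dominance condition, an optimal contract can be found in polynomial time.

In their model, all agents are commissioned at once. Increasing returns are precisely the case in which a principal would rather wait. A firm developing a drug needs the laboratory study, the clinical trial, and the production line all to succeed. It funds them in phases, because an early failure makes the later work worthless.

The difference can be arbitrarily large. Suppose that the reward is $1$ if two agents both succeed, and $0$ otherwise. The first costs $p^2$ and succeeds with probability $p$. The second costs $p$ and always succeeds. No simultaneous contract is profitable. Commissioning the second agent only after the first succeeds gives reward $p$ for an expected payment of $2p^2$.

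With many agents and a general reward, the principal must discover *whose outcomes are worth learning first*. An agent may be worth commissioning early only because their outcome reveals which other agent is worth commissioning early. This paper asks how well such a plan can be computed.

### 1.1 Original Contributions

We seek guarantees of the form $\alpha R-\beta P-\epsilon$, where $R$ and $P$ are the expected reward and payment of an arbitrary $T$-stage policy. Guarantees that treat reward and payment separately are also used in [6]. The example above shows that simultaneous contracts need $\beta=\Omega(1/\epsilon)$ for constant $\alpha$, already when $T=2$.

After presenting the model in Section 2, in Section 3 we assign to each agent a share of the information about a given function of the outcomes. Any policy that predicts the function must collect such shares (Lemma 1). Conversely, a policy that collects shares can be turned into one that acquires information (Lemma 2).

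In Section 4, we first prove two negative results under standard complexity assumptions. With binary actions, $\beta$ must be $\log^{\Omega(T)}n$ for $T\ge3$ (Theorem 1). With three actions, it must be polynomial (Theorem 2). We then give our main result. For binary actions and constant $T$, one can achieve $\alpha=1-\eta$ and $\beta=O(\log^{5T}(n/\epsilon))$ in quasi-polynomial time, and a weaker polylogarithmic guarantee in polynomial time (Theorem 3).

Finally, in Section 5, we apply the same tools to the evaluation of arbitrary Boolean functions with priced inputs (Theorem 4).

Our policies may use up to $n$ stages, and our negative results allow this too. We do not determine the constant in the exponent of $\beta$, nor whether the stronger guarantee of Theorem 3 is attainable in polynomial time.

### 1.2 Related Works

**Works on Contracts with Multiple Agents.** The joint-outcome model originates in [2] and is developed in [5, 10]. An online version is studied in [11]. For individual outcomes, [6] solves the one-stage case of our problem exactly. Closest to our setting, Feldman et al. [13] study sequential contracts under a budget and obtain a constant approximation for submodular rewards with binary outcomes. We know of no earlier polylogarithmic guarantee for general supermodular rewards, even against two-stage policies.

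**Works on Adaptive Information Acquisition.** In stochastic probing, non-adaptive policies lose a constant factor for submodular rewards [14] and a polylogarithmic factor for subadditive rewards [15, 19]. The example above rules out this approach under increasing returns. Stochastic submodular cover gives algorithms for evaluating particular Boolean functions [8]. Its round-limited version [1] restricts the algorithm's stages, whereas we restrict the benchmark's.

For arbitrary functions with priced inputs [7], Blanc, Lange, and Tan [4] compete with fully adaptive strategies, using the OSSS inequality [16]. Their factor grows with the total influence of the function, which can be polynomial in $n$. Ours is polylogarithmic for every function, against constant-stage strategies.

**Sources of Our Techniques.** Our shares are a pointwise Hellinger version of Owen's Shapley effects [18]. The proof of Lemma 1 applies a Cauchy–Schwarz argument of O'Donnell and Servedio [17] along a random revelation process, in the spirit of [12]. Our pruning step resembles parallel peeling for densest subgraphs [3]. Amplifying decision-tree hardness by combining copies of a function appears in [21].

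## 2 The Multi-Stage Principal–Multi-Agent Problem

An instance has a set $N$ of $n\ge2$ agents and a finite set $\Omega\subset\mathbb R^q_+$ of outcomes. Each action of each agent has a cost and an explicitly given distribution over $\Omega$. Outcomes are independent across agents, and every agent has a zero-cost *null* action. The reward $g:\mathbb R_+^{nq}\to\mathbb R$ takes values in $[0,1]$ on $\Omega^n$, where it is accessed through a value oracle.

**Definition 1 (Increasing-returns instance [6]).** An instance has *increasing returns* if:

1. $g$ is increasing and *IR-supermodular*, meaning that $g(\omega+\delta)-g(\omega)\le g(\omega'+\delta)-g(\omega')$ whenever $\omega\le\omega'$ and $\delta\ge0$;
2. each agent's actions can be listed by non-decreasing cost so that each outcome distribution first-order stochastically dominates the preceding one.

An instance is *binary-action* if each agent has one non-null action, called *work*.

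### 2.1 Contracts and Policies

A contract specifies a non-negative payment for each of the agent's own outcomes and recommends a best response, which the agent follows. As in [6], a linear program finds the cheapest contract inducing a given action. We call its expected payment the *price* of the action. In binary-action instances, $c_i$ is the price of making agent $i$ work.

A *policy* hires agents one at a time, each at most once. Hiring means offering the cheapest contract for a non-null action and observing the outcome. Policies may randomize. Agents who are never hired take the null action at the end. Each agent acts once and is paid on their own outcome, so timing does not affect their incentives.

We write $S_\pi$ for the set hired by $\pi$, $R(\pi)$ for the expected reward, and $P(\pi)$ for the expected payment. The principal's utility is $R(\pi)-P(\pi)$. A *$T$-stage policy* hires at most $T$ batches, each chosen using only the outcomes of earlier batches. The running time of a policy includes all computation, starting from the instance.

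### 2.2 Potential Outcomes and Histories

In binary-action instances, we draw in advance the outcome $x_i$ that agent $i$ would produce by working. Hiring $i$ reveals $x_i$. We let $R_{\rm all}:=\mathbb E\,g(x)$ be the reward when everybody works.

By stochastic dominance, the null outcome can be coupled so that $x_i^0\le x_i$ [22]. A maximum flow computes this coupling. For every realization, the set function $S\mapsto g(x_S,x^0_{N\setminus S})$ is increasing and supermodular.

A *history* $h$ records a hired set $A$ and its outcomes. Given $h$, the other coordinates of $x$ retain their product distribution, which defines a *residual instance*. A $T$-stage policy $\sigma$ induces a $T$-stage policy $\sigma^h$ on that instance, by using the outcomes in $h$ for free. If $h$ is produced by any policy with independent coins, then $\mathbb E\,P(\sigma^h)\le P(\sigma)$.

## 3 Preliminary Technical Results on Information Shares

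Fix $f:\Omega^n\to[0,B]$ and a parameter $\Lambda\ge1+\ln n$. For $Z\subseteq N$, let $f_Z:=\mathbb E[f\mid x_Z]$. For $j\notin Z$, let
$$e_{Z,j}:=\mathbb E\Big[\big(\sqrt{f_{Z\cup j}}-\sqrt{f_Z}\big)^2\,\Big|\,x_Z\Big].$$
This measures how much $x_j$ reveals about $f$ to someone who knows $x_Z$. Let $Z_s$ contain each agent independently with probability $s$, and put $s^*:=1-e^{-\Lambda}$.

**Definition 2 (Information shares).** The share of agent $j$ at $x$, and the amount collected by a policy $\sigma$, are
$$D_jf(x):=\int_0^{s^*}\mathbb E_{Z_s}\big[e_{Z_s\setminus j,\,j}(x)\big]\,ds,\qquad Df(\sigma):=\mathbb E\sum_{j\in S_\sigma}D_jf(x).$$

Shares depend on $x$, but not on any policy. Nevertheless, they bound what every policy can learn. Formally, with $\operatorname{Ent}f:=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$:

**Lemma 1.** *The following hold.*

(a) $\sum_j\mathbb E\,D_jf\le\operatorname{Ent}f\le\Lambda\,\mathbb Ef+Be^{-\Lambda}$.

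(b) *If $\varphi\in[0,1]$ is determined by the coins and observations of a policy $\sigma$, then*
$$\mathbb E[f\varphi]\le\sqrt e\;\mathbb Ef\;\mathbb E\varphi+5\Lambda\,Df(\sigma)+nBe^{-\Lambda}.$$

For the converse, we run policies on deliberately corrupted observations.

**Definition 3 (Noisy execution).** With probability $1/2$, set $s=0$. Otherwise, draw $s$ from the density $1/(\Lambda(1-s))$ on $[0,s^*]$. Whenever the policy $\pi$ asks for an agent, hire that agent. With probability $s$, report the true outcome to $\pi$. Otherwise, report a fresh sample from the same distribution.

Reports are distributed like true outcomes, so a noisy execution of $\pi$ has expected payment $P(\pi)$. Let $f^h$ be the restriction of $f$ to the residual instance at $h$. Shares can be recomputed after every execution, and the total collected remains bounded:

**Lemma 2.** *Consider consecutive noisy executions of policies $\pi_1,\pi_2,\dots$, where $\pi_\ell$ starts at history $h_\ell$ and may depend on the past. Then*
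$$\mathbb E\sum_\ell D(f^{h_\ell})(\pi_\ell)\le2\Lambda^2\operatorname{Ent}f.$$

## 4 Multi-Stage Problems with IR-supermodular Rewards

### 4.1 Inapproximability Results

We reduce from hypergraph vertex cover. A small cover gives a cheap way of finding out whether a project is viable. Each additional stage lets us nest the construction once more, which multiplies the gap.

**Theorem 1.** *There is an absolute constant $a>0$ such that the following holds for every constant $T\ge3$, unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{\operatorname{polylog}n})$. On binary-action increasing-returns instances, no quasi-polynomial-time policy guarantees utility*
$$R(\sigma)/2-(\log n)^{a(T-2)}P(\sigma)-1/n$$
*against every $T$-stage policy $\sigma$. This holds even with three outcomes, and even if only policies with $R(\sigma)=R_{\rm all}$ are considered.*

With a third action, hiring an agent early at low effort precludes hiring them later at high effort. This makes the problem much harder.

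**Theorem 2.** *There is a constant $C$ such that the following holds unless $\mathsf{NP}\subseteq\mathsf{BPP}$. On increasing-returns instances with three actions, no polynomial-time policy guarantees utility $R(\sigma)/2-nP(\sigma)-n^{-C}$ against every three-stage policy $\sigma$.*

### 4.2 Approximation Algorithm

Our main result reads as follows.

**Theorem 3.** *Fix constants $T\ge1$ and $\eta\in(0,1)$. Given a binary-action increasing-returns instance and $\epsilon\in(0,1)$, there are policies with the following guarantees, simultaneously against every $T$-stage policy $\sigma$.*

1. *In time $2^{O(\log^{T+1}(n/\epsilon))}$, utility at least*
$$(1-\eta)R(\sigma)-O\big(\log^{5T}(n/\epsilon)\big)P(\sigma)-\epsilon.$$
2. *In time polynomial in $n/\epsilon$, utility at least*
$$R(\sigma)-\eta R_{\rm all}-O\big(\log^{4T^2}(n/\epsilon)\big)P(\sigma)-\epsilon.$$

*Both running times omit a factor polynomial in the instance size.*

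In the rest of the section, all prices are at least $1$. The proof of Theorem 3 arranges this by rescaling. We also treat sampling estimates as always accurate to their stated tolerance, which Appendix C justifies.

The recursion needs rewards that may depend on the outcomes of agents who are *not* hired.

**Definition 4 (Objective).** An *objective* is a function $G(x,S)\in[0,B]$, with $B\ge1$, which may also depend on an independent random seed that policies do not observe. For each $x$ and seed, it is increasing and supermodular in $S$ and vanishes at $S=\varnothing$. It is *additive* if it is additive in $S$. A query at $x$ draws a seed and provides a value oracle for $G(x,\cdot)$.

We write $G(\pi):=\mathbb E\,G(x,S_\pi)$ and $|G|:=\mathbb E\,G(x,N)$. At a history $h$ with hired set $A$, the residual objective is $G^h(x,S):=G(x,A\cup S)-G(x,A)$.

**Definition 5 (Search).** Given $G$, a *$(T,L,\eta)$-search* returns one of the following, without hiring anybody:

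- a policy $\pi$ that always hires somebody and satisfies $G(\pi)\ge P(\pi)$;
- "none", in which case $G(\sigma)\le L\,P(\sigma)+\eta|G|$ for every $T$-stage policy $\sigma$.

Additive objectives have a $(1,2,0)$-search. Estimate each $\mathbb E\,G(x,\{j\})$ within $1/2$, and return "hire $j$" if its estimate is at least $c_j+1/2$. If no agent qualifies, each expectation is at most $c_j+1\le2c_j$.

We reduce every other case to this one by replacing an objective with additive charges.

**Definition 6 (Charging scheme).** For $\Gamma\ge1$, a *$\Gamma$-charging scheme from $T'$ to $T$ stages* assigns an additive objective $w^h$ to each history $h$. It also gives a rule for executing a policy that preserves the distribution of the hired set. We require:

(i) $|w^h|\le\Gamma(|G^h|+1)$;

(ii) for each deterministic $T'$-stage policy $\sigma$ at $h$, some $T$-stage policy $\sigma'$ has $P(\sigma')\le P(\sigma)$ and $G^h(\sigma)\le w^h(\sigma')+P(\sigma)$;

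(iii) consecutive executions of policies $\pi_\ell$, starting at histories $h_\ell$, satisfy $\mathbb E\sum_\ell w^{h_\ell}(\pi_\ell)\le\Gamma(|G|+1)$.

The first scheme below removes complementarities. The second removes a stage. Intuitively, the earlier stages must predict who will be valuable in the last one, so we can reward them with information shares and discard the last stage.

**Lemma 3.** *Let $\Lambda:=\ln(8n^2B)$.*

(a) *Every objective has an $O(\Lambda)$-charging scheme from $T$ to $T$ stages.*

(b) *Every additive objective has a $30\Lambda^4$-charging scheme from $T+1$ to $T$ stages.*

*In both cases, $w^h$ is bounded by $\operatorname{poly}(n,B)$, and a query to it takes $\operatorname{poly}(n,B)$ steps and queries to $G$.*

Greedily collecting charges secures most of the benchmark's reward. However, it may also spend heavily on projects that it eventually abandons. We therefore simulate the greedy policy, delete the reward that it leaves uncollected, and repeat.

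> **Algorithm 1.** Input: an objective $G_0=G$, an integer $k\ge1$, and $\eta\in(0,1)$. Set $\rho:=2(2/\eta)^{1/k}$.
>
> For $\ell=0,\dots,k-1$:
>
> 1. Define $\pi_\ell$ as follows. At the current history $h$, call the additive search on $w^h/(\rho\Gamma)$, where $w^h$ is the charge for $G_\ell$. If it returns a policy, execute it by the scheme's rule and repeat. Otherwise stop. The call at the empty history is made once, when $\pi_\ell$ is defined.
> 2. Estimate $G(\pi_\ell)-P(\pi_\ell)$ within $1/2$ by simulation. If the estimate is at least $1$, return $\pi_\ell$.
> 3. Set $G_{\ell+1}(x,S):=G_\ell(x,S\cap S_{\pi_\ell})$. Here $\pi_\ell$ is run on $x$, and its coins become part of the seed.
>
> Return "none".

**Lemma 4.** *Consider either scheme of Lemma 3, from $T'$ to $T$ stages. Given a $(T,L,\eta/(2k\Gamma))$-search for additive objectives with $L\ge1$, Algorithm 1 is a $(T',4k\rho\Gamma L,\eta)$-search for the objectives to which the scheme applies.*

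Theorem 3 follows by applying Lemma 4 $T$ times and running the resulting search until it returns "none".

## 5 Evaluating Functions with Priced Information

Suppose now that the goal is to determine $f(x)$, where $f:\Omega^n\to\{0,1\}$ is given by an oracle. The coordinates of $x$ are independent with known distributions, and reading $x_i$ costs $c_i$. No structure is assumed of $f$.

**Theorem 4.** *Fix a constant $T$. Suppose that we are given $P>0$ and $\epsilon\in(0,1)$ such that some $T$-stage strategy has expected cost at most $P$ and errs with probability at most $\epsilon$ over $x$ and its coins. Then there is a strategy with error $O(\epsilon)$ and expected cost $O(\log^{O(T^2)}(n/\epsilon))\,P$, which runs in time polynomial in the instance size and $1/\epsilon$.*

## References

1. A. Agarwal, S. Assadi, S. Khanna. Stochastic submodular cover with limited adaptivity. SODA 2019.
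2. M. Babaioff, M. Feldman, N. Nisan. Combinatorial agency. EC 2006.
3. B. Bahmani, R. Kumar, S. Vassilvitskii. Densest subgraph in streaming and MapReduce. PVLDB, 2012.
4. G. Blanc, J. Lange, L.-Y. Tan. Query strategies for priced information, revisited. SODA 2021.
5. F. Cacciamani, M. Bernasconi, M. Castiglioni, N. Gatti. Multi-agent contract design beyond binary actions. arXiv:2402.13824.
6. M. Castiglioni, A. Marchesi, N. Gatti. Multi-agent contract design: How to commission multiple agents with individual outcomes. EC 2023.
7. M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, A. Sahai. Query strategies for priced information. JCSS, 2002.
8. A. Deshpande, L. Hellerstein, D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. SODA 2014.
9. I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput., 2005.
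10. P. Dütting, T. Ezra, M. Feldman, T. Kesselheim. Multi-agent contracts. STOC 2023.
11. P. Dütting, M. Feldman, Y. Gal-Tzur, T. Kesselheim. Online multi-agent contracts. arXiv:2608.18241.
12. R. Eldan, R. Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. Invent. Math., 2022.
13. M. Feldman, V. Gkatzelis, S. Rosner, I. Talgam-Cohen. Sequential contract design for budgeted crowdsourcing. arXiv:2611.25988.
14. A. Gupta, V. Nagarajan, S. Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. SODA 2017.
15. J. Li, Y. Liu, Y. Zhang. Adaptivity gaps for stochastic probing with subadditive functions. 2025.
16. R. O'Donnell, M. Saks, O. Schramm, R. Servedio. Every decision tree has an influential variable. FOCS 2005.
17. R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. SIAM J. Comput., 2007.
18. A. Owen. Sobol' indices and Shapley value. SIAM/ASA J. Uncertainty Quantification, 2014.
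19. A. Rubinstein, S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437.
20. A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. JCTB, 2000.
21. D. Sieling. Minimization of decision trees is hard to approximate. JCSS, 2008.
22. V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.

## A Proofs Omitted from Section 3

Let $\psi(t):=t\ln t$. For $Z\subseteq Z'\subseteq N\setminus j$, we use two facts:
$$e_{Z,j}\le\mathbb E[\psi(f_{Z\cup j})-\psi(f_Z)\mid x_Z],\tag{1}$$
$$e_{Z,j}\le\mathbb E[e_{Z',j}\mid x_Z].\tag{2}$$
The first follows from $b\ln(b/a)-b+a\ge(\sqrt b-\sqrt a)^2$. The second is Jensen's inequality. Indeed, $(\sqrt b-\sqrt a)^2$ is jointly convex, and $(f_Z,f_{Z\cup j})$ is the average of $(f_{Z'},f_{Z'\cup j})$ over $x_{Z'\setminus Z}$.

We also use that, for every set function $J$,
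$$\frac d{ds}\mathbb E\,J(Z_s)=\sum_j\mathbb E[J(Z_s\cup j)-J(Z_s\setminus j)]=\frac1{1-s}\mathbb E\sum_{j\notin Z_s}[J(Z_s\cup j)-J(Z_s)].\tag{3}$$

**Proof of Lemma 1.** *(a)* Integrate (3) for $J(Z)=\mathbb E\,\psi(f_Z)$ and apply (1). This gives $\sum_j\mathbb E D_jf\le J(N)-J(\varnothing)=\operatorname{Ent}f$. Moreover, $\operatorname{Ent}f\le\mathbb Ef\ln(B/\mathbb Ef)\le\Lambda\mathbb Ef+Be^{-\Lambda}$, since $\ln t\le t$.

*(b)* Take $Z_s$ independent of $x$ and of the coins of $\sigma$, and define
$$u(s):=\mathbb E[\varphi f_{Z_s}],\qquad m(s):=\mathbb E\sum_{j\in S_\sigma}e_{Z_s\setminus j,j},\qquad v(s):=(1-s)m(s).$$
By (3), $(1-s)u'(s)=\mathbb E\big[\varphi\sum_{j\notin Z}(f_{Z\cup j}-f_Z)\big]$, where $Z=Z_s$.

Condition on $Z$, $x_Z$, and the coins. For $j\notin Z$, the quantity $d_j:=\sqrt{f_{Z\cup j}}-\sqrt{f_Z}$ depends only on $x_j$. Let $\bar d_j$ be its mean. The difference $f_{Z\cup j}-f_Z=2\sqrt{f_Z}\,d_j+d_j^2$ has mean zero, so
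$$f_{Z\cup j}-f_Z=2\sqrt{f_Z}\,(d_j-\bar d_j)+d_j^2-e_{Z,j}.$$
Since $\varphi\,\mathbf 1\{j\notin S_\sigma\}$ does not depend on $x_j$, we may restrict the sum to $j\in S_\sigma\setminus Z$.

Let $W:=\sum_{j\in S_\sigma\setminus Z}(d_j-\bar d_j)$. In hiring order, its terms are martingale differences. Also, the decision to hire $j$ does not depend on $x_j$. Removing the conditioning, we obtain
$$\mathbb EW^2\le\mathbb E\sum_{j\in S_\sigma\setminus Z}d_j^2=v.$$
By Cauchy–Schwarz and $\varphi^2\le\varphi\le1$,
$$(1-s)u'\le2\,\mathbb E[\varphi\sqrt{f_Z}\,W]+v\le2\sqrt{uv}+v\le\frac u{2\Lambda}+3\Lambda v.$$
Since $\int_0^{s^*}ds/(1-s)=\Lambda$, Grönwall's inequality gives $u(s^*)\le\sqrt e\,(u(0)+3\Lambda Df(\sigma))$. To conclude, note that $u(0)=\mathbb Ef\,\mathbb E\varphi$, that $3\sqrt e<5$, and that
$$\mathbb E[f\varphi]-u(s^*)\le B\Pr[Z_{s^*}\ne N]\le nBe^{-\Lambda}.\qquad\square$$

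**Proof of Lemma 2.** For a history $h$ with hired set $A$ and $j\notin A$, put $Y_t:=(A\cup Z_t)\setminus j$ and
$$I_j(h,t):=\mathbb E[\psi(f_{Y_t\cup j})-\psi(f_{Y_t})\mid h],\qquad I_j(h):=\int_0^1I_j(h,t)\,dt.$$
Let $h(j)$ be the true history just before $j$ is hired, and let $A(j)$ be its hired set. We bound $\mathbb E\sum_{j\text{ hired}}I_j(h(j))$ from both sides.

*Upper bound.* Fix $Z$. As the hired set $A$ grows, $f_{A\cup Z}$ is a martingale. The expected total increase of $\psi(f_{A\cup Z})$ is thus at most $\operatorname{Ent}f$, and it is zero if $Z=N$. Only hires outside $Z$ contribute. Averaging over an independent $Z=Z_t$ gives
$$(1-t)\,\mathbb E\sum_{j\text{ hired}}I_j(h(j),t)\le(1-t^n)\operatorname{Ent}f.$$
Since $\int_0^1\frac{1-t^n}{1-t}dt\le1+\ln n\le\Lambda$, we get $\mathbb E\sum_{j\text{ hired}}I_j(h(j))\le\Lambda\operatorname{Ent}f$.

*Lower bound.* Consider one noisy execution of a policy $\pi$. Work in its residual instance and fix $s$. Draw in advance the set $Z$ of agents whose outcomes would be reported faithfully, and the vector $y$ of reports. Then $y$ is distributed like $x$, is independent of $Z$, and agrees with $x$ on $Z$. With $m(s)$ defined for $\pi$ as in the previous proof,
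$$m(s)=\mathbb E\sum_{j\text{ hired}}e_{Z\setminus j,j}(x)\le\mathbb E\sum_{j\text{ hired}}e_{(A(j)\cup Z)\setminus j,j}(x).$$
The inequality is (2). It applies because, given $Z$, $y$, and the coins of $\pi$, the hiring sequence is fixed and the coordinates of $x$ outside $Z$ are fresh.

Now condition on everything observed before $j$ is hired. Outside $A(j)$, both $Z$ and $x$ are fresh. Hence the conditional expectation of the term for $j$ is $\mathbb E[e_{Y_s,j}\mid h(j)]$. By (2) and (1), this is at most $I_j(h(j),t)$ for every $t\ge s$. Therefore
$$\mathbb E\sum_{j\text{ hired}}I_j(h(j))\ge(1-s)m(s).$$
Averaging over $s$, the right-hand side is at least $Df(\pi)/(2\Lambda)$. Summing over executions and using the upper bound proves the lemma. $\square$

## B Proofs of Theorems 1 and 2

In $\gamma$-GAP-COVER, we are given an $r$-uniform hypergraph $(V,E)$ and an integer $\tau\ge1$. We must distinguish whether some vertex cover has size at most $\tau$, or all have size at least $\gamma\tau$. We may assume $\gamma\tau\le|V|$. We use two consequences of the gap reductions of Dinur et al. [9].

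- For some constant $r$, $100$-GAP-COVER is NP-hard.
- SAT reduces in quasi-polynomial time to $(r/3)$-GAP-COVER with $r=(\log|V|)^{\Theta(1)}$.

**The gadget.** Fix a constant $d\ge1$, and let $Q:=|V|^{d+1}\ge4$ and $m:=Q^3(2Q)^r$. Consider a tree of height $d$. Every internal node has $m$ *groups* of children, and each group has one child for each vertex of $V$.

Leaves independently take value $1$ with probability $1/Q$, and $0$ otherwise. A group whose children have values $(y_v)_{v\in V}$ has *bit* $\sum_{e\in E}\prod_{v\in e}y_v\bmod2$. An internal node has value $1$ if the integer sum of its groups' bits is divisible by $Q$, and $0$ otherwise.

Call a leaf *open* if it has been revealed. Call an internal node *open* if, in more than half of its groups, the open children form a vertex cover. All other nodes are *closed*. If every cover has size at least $\gamma\tau$, opening the root requires at least $(m\gamma\tau/2)^d$ leaves.

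**Lemma 5.** *Whatever values have been revealed, a closed node has value $1$ with conditional probability in $[1/(2Q),2/Q]$.*

*Proof.* We use induction on height, the claim being clear for leaves. At a closed internal node, at least $m/2$ groups contain a hyperedge $e$ whose children are all closed. Fix the values of the other children in such a group. Its bit is then a multilinear polynomial over $\mathbb F_2$ containing the monomial $\prod_{v\in e}y_v$, so it is non-constant. By induction and independence, it takes each value with probability at least $p:=(2Q)^{-r}$.

For such a bit $b$ and a $Q$-th root of unity $\zeta\ne1$,
$$|\mathbb E\,\zeta^b|^2\le1-2p\sin^2(\pi/Q)\le1-8p/Q^2.$$
The groups are independent. Thus each nontrivial Fourier coefficient of their sum modulo $Q$ has modulus at most $e^{-2mp/Q^2}\le1/(2Q)$. By Fourier inversion, the required probability is within $1/(2Q)$ of $1/Q$. $\square$

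**Proof of Theorem 1.**

*Construction.* Let $d=T-2$ and $\gamma=r/3$. The $n=(m|V|)^d$ leaves are the agents. The null action yields $(0,0)$. Work yields $(1,0)$ or $(0,1)$, according to whether the leaf has value $0$ or $1$. Its cost, and hence its price, is
$$c:=(2/Q)(m\gamma\tau/2)^{-d}.$$
Let $F$ be the value of the root. Indexing the two coordinates of an outcome by $0$ and $1$, set
$$g_F(\omega):=\sum_{z:F(z)=1}\ \prod_{i}\omega_{i,z_i}.$$
This polynomial has non-negative coefficients, so it is increasing and IR-supermodular. On $\Omega^n$ it equals $F$ if everybody works and $0$ otherwise, so it is easy to evaluate. Stochastic dominance is immediate.

*Completeness.* Fix a cover of size $\tau$. A node is *core* if the path from the root to it uses only children in this cover. Consider the following policy $\sigma$.

- Stage $1$ hires the $(m\tau)^d$ core leaves.
- For $t=1,\dots,d$, stage $t+1$ considers each group of each core node of height $t$. If a core child in that group has value $1$, it hires all remaining leaves below the group.
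- Stage $d+2$ hires everybody else if $F=1$.

A group whose core children all have value $0$ has bit $0$. By induction, the values of core nodes of height $t$ are therefore known after stage $t+1$, and $\sigma$ is well defined. It satisfies $R(\sigma)=R_{\rm all}\ge1/(2Q)$.

By Lemma 5, the expected number of hires in stage $t+1$ is at most
$$(m\tau)^{d-t}\cdot m\cdot\frac{2\tau}Q\cdot|V|(m|V|)^{t-1}\le2m^d.$$
In the last stage it is at most $2n/Q\le2m^d$. Hence
$$P(\sigma)\le(2d+3)(m\tau)^dc\le4(2d+3)(2/\gamma)^dR(\sigma).$$

*Soundness.* Suppose that all covers have size at least $\gamma\tau$. Let $z$ be the probability that a given policy opens the root, which it must do to earn any reward. Its expected payment is at least $2z/Q$. Whether a hire opens the root is determined before its outcome is seen, and at that moment $F=1$ has conditional probability at most $2/Q$. The expected reward is thus at most $2z/Q$, so no policy has positive utility.

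*Putting the bounds together.* We have $\log n=O(r\log|V|)\le r^{O(1)}$. Thus, for an absolute $a>0$ and large instances,
$$(\log n)^{ad}\le\frac{(\gamma/2)^d}{16(2d+3)}.$$
In the completeness case, the stated guarantee would give utility at least $R(\sigma)/4-1/n\ge1/(10Q)$. Simulating the policy polynomially many times distinguishes this from non-positive utility. Since $n$ is quasi-polynomial in the size of the SAT instance, the theorem follows. $\square$

**Proof of Theorem 2.**

*Construction.* Take constant $r$ and $\gamma=100$. Use $2K$ disjoint gadgets of height one, for a large constant $K$, and let $F$ be the conjunction of their roots. Thus $Q=|V|^2$ and $n=2Km|V|$.

Besides the null action, each agent has a *low* action of cost $0$ and a *high* action of cost $c:=(2/Q)^K$. Both encode the leaf's value as before. A third outcome coordinate equals $1$ under the high action and $0$ otherwise. Prices equal costs, and stochastic dominance holds. With $b:=50Km\tau\le n$, let
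$$g(\omega):=g_F(\omega)\cdot\frac{\max\{0,\;H(\omega)-(n-b)\}}b,$$
where $H$ is the sum of the third coordinates. Both factors are non-negative, increasing, and IR-supermodular, so their product is too. Since $m=|V|^{O(r)}$, we can choose $K$ such that $16n^2c\le1$ for large $|V|$.

*Soundness.* A positive reward requires at least one high hire and fewer than $b$ low hires. Opening a gadget takes at least $50m\tau$ hires. Hence, at the first high hire, either the reward is already sure to be zero or more than $K$ roots are closed. The conditional expected reward is then at most $c$, which is the price of that hire. No policy has positive utility.

*Completeness.* Run the first two stages of the previous policy in every gadget, using low actions. If $F=1$, hire everybody else at the high action.

Each group is followed up in stage two independently, with probability at most $1/|V|$. By a Chernoff bound, except with probability $e^{-2Km/|V|}$, at most $6Km/|V|$ groups are followed up. In that event there are at most $8Km\tau\le b/2$ low hires. Moreover,
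$$\Pr[F=1]\ge(2Q)^{-2K}\ge2e^{-2Km/|V|}.$$
Therefore $R(\sigma)\ge\Pr[F=1]/4$ and $P(\sigma)\le nc\Pr[F=1]\le R(\sigma)/(4n)$.

For a suitable constant $C$, the guarantee would give utility at least $R(\sigma)/4-n^{-C}\ge n^{-C}$. Polynomially many simulations distinguish the two cases. $\square$

## C Proofs Omitted from Section 4.2

**Proof of Lemma 3(a).** Policies are executed unchanged. Fix $x$, the seed, and a history with hired set $A$. Let $\lambda$ range over $1,2,4,\dots,2^J$, where $2^J$ is the first power of two above $B$. Let $S_\lambda\subseteq N\setminus A$ attain
$$V_\lambda(A):=\max_{S\subseteq N\setminus A}\{G(A\cup S)-\lambda|S|\}.$$
This is a submodular minimization problem, solvable in polynomial time [20]. Note that $S_{2^J}=\varnothing$. Give agent $j$ the weight
$$w_j^h:=2\sum_\lambda\lambda\,\mathbf 1\{j\in S_\lambda\}.$$

*(i)* Optimality gives $\lambda|S_\lambda|\le G^h(N\setminus A)$. Hence $|w^h|\le2(J+1)|G^h|$.

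*(ii)* For any $U\subseteq N\setminus A$, supermodularity and optimality give
$$G^h(U)-G^h(U\cap S_\lambda)\le G^h(U\cup S_\lambda)-G^h(S_\lambda)\le\lambda|U\setminus S_\lambda|.$$
Start from a set $S$ and intersect it successively with $S_1,S_2,S_4,\dots$, ending at the empty set. The first step loses at most $|S|$. The step for $2\lambda$ loses at most $2\lambda|S\cap S_\lambda|$. Thus $G^h(S)\le|S|+\sum_{j\in S}w^h_j$. Since prices are at least $1$, we can take $\sigma'=\sigma$.

*(iii)* If an execution enlarges $A$ to $A'$, the candidate set $S_\lambda\setminus A'$ shows that $V_\lambda(A')\ge V_\lambda(A)+\lambda|S_\lambda\cap A'|$. Since $0\le V_\lambda\le G(N)$, the total weight collected is at most $2(J+1)G(N)$. Taking expectations completes the proof. $\square$

**Proof of Lemma 3(b).** Use noisy execution. Let $f_i(x)$ be the average of $G(x,\{i\})$ over the seed. At a history $h$ with hired set $A$, define
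$$w^h_j(x):=4\,\mathbb E[f_j\mid h]+10\Lambda\sum_{i\notin A}D_j(f_i^h)(x).$$
A query returns non-negative estimates of these values, accurate within $1/(4n)$. Nested sampling provides them with polynomially many queries, because $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. The estimator's coins form the seed of $w^h$. Each agent is hired at most once, so estimation changes each bound below by at most $1/4$.

Lemma 1(a) gives $\sum_{i\notin A}\operatorname{Ent}f_i^h\le\Lambda|G^h|+1/8$.

*(i)* We have $|w^h|\le4|G^h|+10\Lambda(\Lambda|G^h|+1/8)+1/4$.

*(ii)* If $\sigma$ hires nobody, there is nothing to prove. Otherwise $P(\sigma)\ge1$. Let $\sigma_1$ consist of the first $T$ stages of $\sigma$. Let $\sigma_2$ simulate $\sigma$ on an independent sample of $x$ and hire the resulting set in one stage. Let $\sigma'$ be their equal mixture, so that $P(\sigma')\le P(\sigma)$.

The observations of $\sigma_1$ determine $\mathbf 1\{i\in S_\sigma\}$. Applying Lemma 1(b) to each $f_i^h$ and summing over $i\notin A$,
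$$G^h(\sigma)\le2\sum_i\mathbb E[f_i\mid h]\Pr[i\in S_\sigma]+5\Lambda\sum_iD(f_i^h)(\sigma_1)+\frac18\le w^h(\sigma')+\frac38.$$

*(iii)* With probability $1/2$, an execution uses $s=0$, and its hired set is then independent of the unrevealed outcomes. Thus executing $\pi$ at $h$ collects expected $G$-value at least $\frac12\sum_j\mathbb E[f_j\mid h]\Pr[j\in S_\pi]$. Over all executions, the first term of $w^h$ therefore contributes at most $8|G|$. By Lemma 2, the second contributes at most $20\Lambda^3(\Lambda|G|+1/8)$.

All three conditions hold with $\Gamma=30\Lambda^4$. $\square$

**Proof of Lemma 4.** Step 3 preserves the properties of an objective, and it preserves additivity. Also $G_{\ell+1}\le G_\ell$ pointwise.

A returned policy has $G(\pi_\ell)-P(\pi_\ell)\ge1/2$. Its first call, which is fixed, cannot have returned "none". So it always hires somebody, as required.

Now suppose that Algorithm 1 returns "none". By averaging, it suffices to consider a deterministic $T'$-stage policy $\sigma$ that hires somebody, so $P(\sigma)\ge1$.

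*The total reward shrinks.* Every policy executed within $\pi_\ell$ has payment at most its charge divided by $\rho\Gamma$. By (iii), $P(\pi_\ell)\le(|G_\ell|+1)/\rho$. Since Step 2 did not return and $\rho\ge2$,
$$|G_{\ell+1}|=G_\ell(\pi_\ell)\le G(\pi_\ell)\le P(\pi_\ell)+\tfrac32\le|G_\ell|/\rho+2.$$
Consequently $|G_k|\le\eta|G|/2+4$.

*The benchmark loses little.* Let $h$ be the final history of $\pi_\ell$, with hired set $A$. The additive search returned "none" at $h$. Together with (ii) and (i), this gives
$$G_\ell^h(\sigma^h)\le(\rho\Gamma L+1)P(\sigma^h)+\frac\eta{2k}(|G_\ell^h|+1).$$
By supermodularity,
$$G_\ell(x,S_\sigma)-G_\ell(x,S_\sigma\cap A)\le G_\ell(x,S_\sigma\cup A)-G_\ell(x,A).$$
Taking expectations and using $\mathbb E|G_\ell^h|\le|G|$,
$$G_\ell(\sigma)-G_{\ell+1}(\sigma)\le(\rho\Gamma L+1)P(\sigma)+\frac\eta{2k}(|G|+1).$$

Sum over $\ell$ and use $G_k(\sigma)\le|G_k|$. Since $P(\sigma)\ge1$ and $\rho\Gamma L\ge2$,
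$$G(\sigma)\le k(\rho\Gamma L+1)P(\sigma)+\eta|G|+5\le4k\rho\Gamma L\,P(\sigma)+\eta|G|.\qquad\square$$

**Proof of Theorem 3.**

*The policy.* First hire all agents of price below $\epsilon/n$, at total expected payment at most $\epsilon$. Measure money in units of $\epsilon/n$, so that the remaining prices are at least $1$. For a constant $\theta\in(0,1)$, let
$$G(x,S):=\theta\,\frac n\epsilon\,\big(g(x_S,x^0_{N\setminus S})-g(x^0)\big),$$
where the seed generates $x^0$ from $x$.

Start from the one-stage additive search. Apply Lemma 4 with scheme (b) $T-1$ times, and then once with scheme (a). This produces a $(T,L,\eta_0)$-search for all objectives, for any chosen $k$ and $\eta_0$. The policy calls this search on $G^h$, runs the policy returned, and repeats until it receives "none". There are at most $n+1$ calls.

*Utility.* Return to the original units, and let $R^*$ be the policy's expected reward. Every returned policy pays in expectation at most $\theta$ times the reward that it adds. So the utility is at least $(1-\theta)R^*-\epsilon$.

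Apply the final answer "none" to $\sigma^h$ and take expectations. Since $g$ is increasing,
$$\theta(R(\sigma)-R^*)\le L\,P(\sigma)+\eta_0\theta R_{\rm all}.$$
The utility is therefore at least
$$(1-\theta)R(\sigma)-(L/\theta)P(\sigma)-\eta_0R_{\rm all}-\epsilon.\tag{4}$$

*Parameters.* Since $T$ is constant, all objectives in the recursion are bounded by $\operatorname{poly}(n/\epsilon)$. Writing $\Lambda_0:=\log_2(n/\epsilon)$, every level has $\Gamma=O(\Lambda_0^4)$. Each level down divides the accuracy parameter by $2k\Gamma$. With $\rho$ and $\Gamma$ denoting their largest values, $L\le2(4k\rho\Gamma)^T$.

- For part 1, take $k=\lceil\Lambda_0\rceil$, $\eta_0=\epsilon$, and $\theta=\eta$. Then $\rho=O(1)$ and $L=O(\Lambda_0^{5T})$.
- For part 2, take $k=1$ and $\eta_0=\theta=\eta/2$. Then $\rho=O(\Lambda_0^{4(T-1)})$ and $L=O(\Lambda_0^{4T^2})$.

Since $R(\sigma)\le R_{\rm all}\le1$, inequality (4) gives both guarantees after rescaling $\epsilon$ by a constant.

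*Running time.* Count a query to the input objective as one step. Let $M_t$ bound the steps of the search at level $t$, and of one run of a policy that it returns. The base search has $M_1=\operatorname{poly}(n/\epsilon)$.

At the next level, one run of $\pi_\ell$ takes at most $Y=\operatorname{poly}(n/\epsilon)M_t$ steps and queries to $G_\ell$. A query to $G_{\ell+1}$ requires one such run and one query to $G_\ell$. Hence $M_{t+1}\le\operatorname{poly}(n/\epsilon)(Y+1)^{k+1}$. After $T$ applications, the running time is $(n/\epsilon)^{O(k^T)}$.

*Sampling errors.* Every hire after the initial ones originates in the base search, which selects only agents of polynomially bounded price. Thus all sampled quantities, including payments, are polynomially bounded.

Consider the ideal process in which every estimate is clipped to within its tolerance of the true value. All preceding proofs apply to this process. By Hoeffding's inequality, polynomial sample sizes make each clipping occur with probability at most $e^{-C'n/\epsilon}$, for any chosen constant $C'$. There are only quasi-polynomially many estimates. The actual and ideal processes coincide unless some clipping occurs, so their utilities differ by at most $\epsilon$ for large $C'$. The same coupling handles drawing random variables with polynomially many bits. A final rescaling of $\epsilon$ concludes the proof. $\square$

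## D Proof of Theorem 4

Read all coordinates of price below $P/n$, at cost at most $P$. Rescale so that $P=n$ and the remaining prices are at least $1$.

Let $\Lambda$ be a sufficiently large constant multiple of $\log(n/\epsilon)$. Applying Lemma 4 with scheme (b) and $k=1$ gives a polynomial-time $(T,L,\eta)$-search for polynomially bounded additive objectives, with
$$\eta=\frac1{100\Lambda^2},\qquad L=O(\Lambda^{O(T^2)}).$$

At history $h$, put $w^h_j:=D_j(f^h)+D_j(1-f^h)$. Let $\mu(h)\le1/2$ be the conditional probability of the less likely value of $f$. Then
$$\operatorname{Ent}f^h+\operatorname{Ent}(1-f^h)\le\mu\ln(e/\mu)\le\Lambda\mu+e^{1-\Lambda}.\tag{5}$$

Run phases with $\lambda=n,2n,4n,\dots$, ending with the first $\lambda\ge\Lambda Ln/\epsilon$. In each phase, call the search on $\lambda w^h$, noisily execute the policy returned, and repeat until it answers "none". The weights $\lambda w_j^h$ are estimated within $1/(4n)$. By the choice of $\Lambda$, we have $\lambda ne^{-\Lambda}\le1$ throughout.

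*Error.* Let $\sigma$ be the benchmark, and let $\epsilon_h$ be its conditional error at the final history $h$ of a phase. The answer "none", Lemma 1(a), and (5) give
$$w^h(\sigma^h)\le L\,P(\sigma^h)/\lambda+\eta\Lambda\mu+O(1/\lambda).$$
Apply Lemma 1(b) to the indicator of the less likely value, with $\varphi$ indicating that $\sigma$ outputs that value:
$$\mu-\epsilon_h\le\sqrt e\,\mu(\mu+\epsilon_h)+5\Lambda w^h(\sigma^h)+O(1/\lambda).$$
Since $\sqrt e\,\mu<0.83$ and $5\Lambda^2\eta=0.05$, rearranging and averaging gives
$$\mathbb E\,\mu=O(\epsilon+\Lambda Ln/\lambda).\tag{6}$$
After the last phase, estimate $\mathbb E[f\mid h]$ within $\epsilon$ and output the value that appears more likely. By (6), the error is $O(\epsilon)$.

*Cost.* By Lemma 2 and (5), a phase starting at history $h$ has expected cost $O(\lambda\Lambda^3\mu(h)+\Lambda^2)$. For the first phase this is $O(\Lambda^3n)$. For each later phase, (6) applied to the preceding one and the bound $\lambda\epsilon\le2\Lambda Ln$ give expected cost $O(\Lambda^4Ln)$. There are $O(\Lambda)$ phases, so the total is $O(\Lambda^5L)P$. Sampling errors are handled as in Appendix C. $\square$
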